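# Spontaneous Token Classes in Narrow Language Models via Layer-Peeled Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models predict among many more tokens than they have hidden dimensions. Du, He, and Su showed that if the next-token targets are all permutations of one distribution, a sufficiently wide layer-peeled model places the tokens at the vertices of a regular simplex. We ask whether a narrow model still tells these tokens apart. For fixed width, a large vocabulary of size $m$, targets with entries $O(1/m)$, and norm budgets up to a fixed fraction of saturation, we prove that it does not. Global minimizers merge the tokens into classes, although the data contain no classes, and the cumulants of the target select the geometry. For nonnegatively skewed targets, the embeddings concentrate on a bounded number of points. When the corresponding tight spherical design is among the known ones and its size divides $m$, the merging is exact. For example, a target uniform on $m/2^k$ tokens gives a regular $(k+2)$-gon in width two. A target uniform on $m/64$ tokens gives exactly 240 equal classes at the roots of $E_8$ in width eight. For negatively skewed targets, a model of width $d$ keeps $d$ tokens and merges all the others.

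## 1 Introduction

A language model stores one output vector for each token, and the geometry of these vectors is often read as a record of structure in the training data. The layer-peeled model makes this reading precise by treating the output projection $W\in\mathbb R^{m\times d}$ and the context embeddings $H$ as free variables. For exchangeable tokens, Du, He, and Su (2026) take one context for each permutation of a probability vector $y$ and study

$$
\min_{W,H}\ \mathcal J=\sum_{\pi\in S_m}\mathcal L\big(\sigma(Wh_\pi),\pi\circ y\big)
\quad\text{s.t.}\quad \|W\|_F^2\le E_W,\quad \|H\|_F^2\le E_H. \tag{1}
$$

Here $\sigma$ is the softmax, $\mathcal L$ is the cross-entropy, and the $h_\pi$ are the columns of $H$. For $d\ge m$ and active constraints, they prove that the rows of the optimal $W$ form a simplex equiangular tight frame (ETF), for every nonuniform $y$.

A narrow model has no room for this simplex, and they leave $d<m$ open. Results for one-hot labels suggest that the tokens should then spread over a sphere. We ask a prior question: *does an optimal narrow model give exchangeable tokens different vectors at all?* In the regime described in the abstract, we obtain two answers.

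**Symmetry Breaking I: Nonnegative skewness leads to finitely many classes.** Regard the entries of $my-\mathbf 1$ as a population with cumulants $\kappa_r$. For small budgets, let $q\ge3$ be the first order at which $\kappa_q\le0$. The optimal vectors concentrate on a weighted spherical $(q-1)$-design whose size is bounded independently of $m$ (Theorem 1). In the cases of Table 1, they coincide exactly in equal classes at finite $m$ (Theorem 2). Thus targets that allow half of the tokens yield $d+1$ classes, and targets that allow a quarter yield $2d$ classes.

**Symmetry Breaking II: Negative skewness leads to collapse without a minority.** If $\kappa_3<0$, exactly $m-d$ tokens share one vector (Theorem 3). This resembles minority collapse (Fang et al., 2021), but all tokens here are equally frequent.

The main proof expands the loss in powers of $1/m$. Each successive order sees one new degree of spherical harmonics in the distribution of token vectors, with an explicit coefficient. A positive coefficient suppresses that degree, and the first negative coefficient forces concentration. A rigidity estimate then turns the limiting statement into an exact one.

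### 1.1 Related Work

Neural collapse was identified by Papyan et al. (2020) and derived in the layer-peeled model by Fang et al. (2021). In wide models the ETF persists for multi-label targets (Li et al., 2024) and exchangeable soft targets (Du et al., 2026). For one-hot labels in narrow models, Lu and Steinerberger (2022) obtain the uniform measure on the sphere in a many-class limit. Jiang et al. (2024) obtain softmax codes, which Alcala et al. (2026) classify for $d+2\le m\le2d$. None of these narrow-model geometries merges the classes into finitely many groups.

Chlon and Chlon (2026) show that a rank budget cutting through an irreducible representation forces symmetry breaking. Under their squared loss, all subspaces of that representation of the permitted dimension tie. Our results determine how cross-entropy resolves this tie for $S_m$. Zucchet et al. (2026) show that representing all targets uniform on $k$ tokens requires width proportional to $k$. We describe the optimum far below that width.

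Several tools come from earlier work. The optimality of tight designs in our limiting moment problem is due to Bilyk et al. (2022); see also Borodachov et al. (2024). It rests on the method of Delsarte et al. (1977), and we need a quantitative version that allows points off the sphere. Our finite-support argument adapts the extreme-point argument used by Bilyk et al. (2021). Permutation averages are computed with Tukey's polykays (see McCullagh, 1987), and the exactness argument uses symmetric criticality (Palais, 1979). Our contribution is the reduction of (1) to this moment problem and the determination of its global minimizers.

### 1.2 Preliminaries

**Targets and budgets.** Fix $d\ge2$ and let $m\to\infty$ along any infinite set of integers. Put $v=my-\mathbf 1$ and $v_\pi=\pi\circ v$. Expectations involving $\pi$ are uniform averages over $S_m$.

**Assumption 1 (Bounded Profile).** We have $\|v\|_\infty\le B$ for a constant $B$. The empirical distribution of the entries of $v$ converges to the law of a nonconstant random variable $V$, with cumulants $\kappa_r$.

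We parametrize the budgets by a fixed $\tau\in(0,1)$ through

$$E_WE_H=m!\,d^2\kappa_2\tau^2 .$$

In the quadratic approximation of the loss, the constraints stop binding at $\tau=1+o(1)$.

**Definition 1 (Index).** The index $q$ is the least $r\ge3$ for which

$$b_r:=\kappa_r-\tfrac r2(\tau\kappa_2)^{r-1}\le0 .$$

We call $\tau$ regular if $b_q<0$.

By Lemma 1, there is a least $q_0\ge3$ with $\kappa_{q_0}\le0$. Hence $q\le q_0$, with equality for small $\tau$, and at most $q_0-3$ values of $\tau$ fail to be regular.

**Designs.** Let $\mathbb S\subset\mathbb R^d$ be the sphere of radius $\sqrt d$, with uniform measure $\mu_{\mathbb S}$. For a measure $\nu$, put $M_r(\nu)=\int x^{\otimes r}d\nu$, and let $\delta_r(\nu)$ be the Euclidean norm of the traceless part of this tensor. A probability measure on $\mathbb S$ is a *weighted $k$-design* if its moments of order at most $k$ agree with those of $\mu_{\mathbb S}$. Equivalently, $\delta_1=\dots=\delta_k=0$. The *normalized rows* of $W$ in (1) are the vectors $\sqrt{md/E_W}\,w_i$.

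**Eliminating the context embeddings.** Rescale the factors so that the constraints read $\|W\|_F^2\le d$ and $\mathbb E|h_\pi|^2\le d\kappa_2\tau^2$. Subtracting the mean row from $W$ preserves feasibility and all predictions. We therefore take $W$ centered, and return to the mean at the end of each proof. Define

$$\Lambda(z)=m\log\Big(\frac1m\sum_ie^{z_i}\Big),\qquad \chi(z)=\Lambda(z)-\tfrac12|z|^2 .$$

Then $\mathcal J/m!=\log m-\frac1m\mathbb E[\langle v_\pi,Wh_\pi\rangle-\Lambda(Wh_\pi)]$. For $t\in(0,1)$, set

$$\Theta=\big(tW^\top W+(1-t)I\big)^{-1/2},\qquad U=U_t(W)=W\Theta,\qquad \xi=U^\top v_\pi .$$

The substitution $h=t\Theta g$ gives

$$
\mathbb E\max_h\Big[\langle v_\pi,Wh\rangle-\Lambda(Wh)-\frac{1-t}{2t}|h|^2\Big]
=\mathbb E\max_g\Big[t\langle\xi,g\rangle-\frac t2|g|^2-\chi(tUg)\Big]=:G_t(U). \tag{2}
$$

Say that $t$ is *matched* to a feasible centered $W^0$ if its maximizers in (2) satisfy $\mathbb E|h|^2=d\kappa_2\tau^2$. These maximizers form a feasible $H^0$ that exhausts the budget. Comparing losses shows that every global minimizer satisfies

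$$G_t(U_t(W))\ge G_t(U_t(W^0)). \tag{3}$$

An eigenvalue $s\le d$ of $W^\top W$ corresponds to the eigenvalue $\beta=s/(ts+1-t)$ of $U^\top U$. Direct calculation gives

$$1-t\beta\ge\frac{1-t}{d},\qquad (1-t)(s-1)=\beta-1+\frac{t(\beta-1)^2}{1-t\beta}.$$

Summing over the eigenvalues yields

$$\omega:=d-\|U\|_F^2\ \ge\ t\|U^\top U-I\|_F^2+(1-t)\big(d-\|W\|_F^2\big). \tag{4}$$

Thus $U$ belongs to the convex set

$$\mathcal U_t=\Big\{U:\ \mathbf 1^\top U=0,\ \ \|U\|_F^2\le d,\ \ I-tU^\top U\succeq\tfrac{1-t}{d}I\Big\}.$$

**Measuring the geometry.** Let $u_i$ be the rows of $U$, let $\mu$ be the empirical measure of the points $\sqrt m\,u_i$, and write $M_r=M_r(\mu)$. Then $M_1=0$ and $M_2=U^\top U$. Define

$$T=\Big\|\sum_iu_i^{\otimes3}\Big\|^2,\qquad Q=\sum_i|u_i|^4,\qquad \rho=\int(|x|^2-d)^2d\mu,\qquad \eta=\rho+\omega/t .$$

Cauchy–Schwarz gives $T\le dQ\le d^3$. Let $\tilde\mu$ be obtained from $\mu$ by moving every point with $|x|^2>2d$ radially onto $\mathbb S$. Put

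$$\tilde\delta_r=\delta_r(\tilde\mu),\qquad \Delta_r=\eta+\sum_{k=3}^r\tilde\delta_k^{\,2}\quad(r\ge2).$$

The positive constants $c,C$ and those in $O(\cdot)$ never depend on $m$. They may depend on $\tau$ unless stated otherwise.

## 2 Symmetry Breaking I: Nonnegative Skewness

**Theorem 1 (Finitely Many Classes).** *Suppose Assumption 1 holds and $\kappa_3\ge0$. There is $\tau_0=\tau_0(d,B,\kappa_2)>0$ such that the following holds for every regular $\tau\le\tau_0$. For any sequence of global minimizers of (1), the empirical measures of the normalized rows are tight. Every subsequential limit maximizes*

$$\iint\langle x,x'\rangle^q\,d\nu(x)\,d\nu(x')\quad\text{among weighted }(q-1)\text{-designs }\nu. \tag{5}$$

*Every maximizer of (5) is supported on at most $\binom{d+q-1}{d}$ points.*

*Proof.* Step 1 studies (5) and builds a competitor. Step 2 prevents a few tokens from taking the norm budget. Steps 3 and 4 compare the minimizer with the competitor order by order. The auxiliary lemmas are in the appendix.

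**Step 1 (Maximizers of the limiting problem are finitely supported).** On weighted $(q-1)$-designs, the objective is $\|M_q(\nu)\|^2=\delta_q(\nu)^2+\text{const}$. By compactness, $\delta_q$ attains a maximum $\delta_*$ on this set. Let $\nu$ be a maximizer, and let $\mathcal P_k\subset L^2(\nu)$ consist of the polynomials of degree at most $k$.

Suppose a nonzero $\varphi\in\mathcal P_q$ is orthogonal to $\mathcal P_{q-1}$. For small $\varepsilon>0$, both $(1\pm\varepsilon\varphi)\nu$ are weighted $(q-1)$-designs. Their $q$th moments are $M_q(\nu)\pm\varepsilon\int\varphi\,x^{\otimes q}d\nu$. The integral is nonzero, since $\varphi$ is not orthogonal to itself. One of these measures therefore has a larger objective, a contradiction.

Hence $\mathcal P_q=\mathcal P_{q-1}$. This space is then closed under multiplication by coordinates, so it contains all polynomials and equals $L^2(\nu)$. Its dimension bounds the size of the support.

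By Lemma 7, there are $(q-1)$-designs $\mu^0$, each uniform on a multiset of $m$ points, that converge to $\nu$. Let the rows of $W^0$ be these points divided by $\sqrt m$. Then $W^{0\top}W^0=I$ and $U^0:=U_t(W^0)=W^0$, with $Q=d^2/m$. By Lemma 3 and the intermediate value theorem, there is a matched $t=t_m\to\tau$. We use this $t$ below, and let $U$ come from a global minimizer.

**Step 2 (The fourth moment stays bounded).** The constants in this step do not depend on $\tau\le\frac14$. Lemma 3 states that

$$G_t(U)=\frac{t\hat\kappa_2}{2}(d-\omega)-\frac{t^3\hat\kappa_3}{6}T-\frac{t^4}{24}\mathbb E\|U\xi\|_4^4+O(t^5Q+t^4/m), \tag{6}$$

where $\hat\kappa_r\to\kappa_r$. In particular, $G_t(U^0)=t\hat\kappa_2d/2+O(1/m)$. By (3), $\omega=O(t^2)$ for large $m$. By (4), $M_2\succeq I/2$ if $\tau_0$ is small. Jensen's inequality gives

$$\mathbb E\|U\xi\|_4^4\ge\sum_i(\hat\kappa_2u_i^\top M_2u_i)^2\ge\hat\kappa_2^2Q/4 .$$

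Since $\hat\kappa_3\ge-o(1)$, a second use of (3) gives

$$\frac{t\hat\kappa_2}{2}\omega+\Big(\frac{t^4\hat\kappa_2^2}{96}-Ct^5-o(1)\Big)Q\le\frac Cm .$$

Choose $\tau_0$ so that the bracket stays bounded away from zero for each fixed $\tau\le\tau_0$. Then $m\omega$ and $mQ=\int|x|^4d\mu$ remain bounded.

**Step 3 (Each order controls one harmonic degree).** Lemma 5 now gives a finite expansion

$$G_t(U)=\frac{t\hat\kappa_2}{2}(d-\omega)+\sum_{r\ge3}m^{2-r}f_r(\mu)+R(U),\qquad R(U)=O(m^{-q-1}). \tag{7}$$

The $f_r$ are orthogonally invariant polynomials in the moments. Lemma 6 provides coefficients $c_r\to\tau^rb_r/r!$ and $c_*\to\tau^4(1-\tau)\kappa_2^2/8$ such that

$$f_3(\mu)\le f_3(\mu_{\mathbb S})-c_3\|M_3\|^2-c_*\rho+\Xi_3+O(\omega+\sqrt{\omega\rho}), \tag{8}$$

$$f_r(\tilde\mu)=f_r(\mu_{\mathbb S})-c_r\tilde\delta_r^{\,2}+\Xi_r+O(\Delta_{r-1})\qquad(4\le r\le q), \tag{9}$$

$$f_r(\mu)-f_r(\tilde\mu)=O(m^{(r-3)/2}\rho)\qquad(r\ge4). \tag{10}$$

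The cross terms satisfy

$$\Xi_3=O\big(\omega+\sqrt\omega\,\|M_3-M_3(\nu)\|\big),\qquad \Xi_r=O\big(\eta+\sqrt\eta\,\|M_r(\tilde\mu)-M_r(\nu)\|\big). \tag{11}$$

Here $\nu$ may be any probability measure on $\mathbb S$ whose symmetry group commutes with no nonscalar symmetric matrix. For the competitor, the cross terms and errors in (8)–(10) vanish, and (8) is an equality. Put

$$\mathcal E=\sum_{r>q}m^{2-r}\big(f_r(\tilde\mu)-f_r(\mu^0)\big)+R(U)-R(U^0)=O(m^{1-q}).$$

Suppose first that $q\ge4$, and set $\mathcal D=\sum_{r=3}^{q-1}m^{2-r}\Delta_r$. The coefficients $c_3,\dots,c_{q-1}$ have positive limits. Apply (11) with $\nu=\mu_{\mathbb S}$, together with

$$m^{-1}\sqrt\omega\,(\sqrt\rho+\|M_3\|)\le m^{-1/2}\omega+m^{-3/2}(\rho+\|M_3\|^2).$$

Since $\tilde\delta_3^{\,2}\le2\|M_3\|^2+C\rho$, the first two orders of (7) contribute at most $-c\Delta_3/m$ to $G_t(U)-G_t(U^0)$.

After multiplication by $m^{2-r}$, the errors in (9) are $O(\mathcal D/m)$ and those in (10) are $O(\mathcal D/\sqrt m)$. For $4\le r<q$, Lemma 6 gives $\|M_r(\tilde\mu)-M_r(\mu_{\mathbb S})\|=O(\sqrt{\Delta_r})$, so $m^{2-r}\Xi_r=O(\mathcal D/\sqrt m)$ as well. The negative terms absorb all of these errors, and (3) yields

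$$0\le-c\mathcal D+m^{2-q}\Big[|c_q|\big(\tilde\delta_q^{\,2}-\delta_q(\mu^0)^2\big)+\Xi_q\Big]+\mathcal E. \tag{12}$$

If $q=3$, the same use of (8) and (10) yields

$$0\le-cm\omega-\tfrac12c_*\rho+|c_3|\big(\|M_3\|^2-\delta_3(\mu^0)^2\big)+\Xi_3+m\mathcal E. \tag{13}$$

**Step 4 (Passing to the limit).** For $q\ge4$, inequality (12) gives $\mathcal D=O(m^{2-q})$, hence $\Delta_{q-1}=O(1/m)$. Then $\Xi_q\to0$, and (12) gives $\liminf\tilde\delta_q\ge\delta_*$.

For $q=3$, the hypothesis $\kappa_3\ge0$ implies

$$|c_3|/c_*\le2\tau/(1-\tau)+o(1), \tag{14}$$

which we make smaller than $\frac14$. Bessel's inequality, applied to the entries of $xx^\top-M_2$, gives

$$\|M_3\|^2\le\|M_2\|_{\rm op}\Big(\int|x|^4d\mu-\|M_2\|^2\Big)=\rho+d^2-d+o(1).$$

The regular simplex shows that $\delta_*^2\ge d^2-d$. Thus (13) forces $\rho\to0$, and then $\liminf\tilde\delta_3\ge\delta_*$.

In both cases, every limit of $\mu$ maximizes (5). By (4), $\Theta\to I$ and $\|W\|_F^2\to d$. The mean row $\bar w$ that was removed satisfies $m|\bar w|^2\le d-\|W\|_F^2\to0$. The original normalized rows therefore have the same limits. Tightness follows from the norm constraint. ∎

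For the following configurations, we can determine the minimizers exactly.

| $q$ | $d$ | $N$ | Configuration $X$ |
|---|---|---|---|
| any | 2 | $q$ | regular polygon |
| 3 | any | $d+1$ | regular simplex |
| 4 | any | $2d$ | cross-polytope |
| 5 | 6; 22 | 27; 275 | Schläfli; McLaughlin |
| 6 | 3; 7; 23 | 12; 56; 552 | vectors along 6; 28; 276 equiangular lines |
| 8 | 8; 23 | 240; 4600 | $E_8$ roots; neighbors of a Leech minimal vector |
| 12 | 24 | 196560 | Leech minimal vectors |

*Table 1. The known tight spherical $(q-1)$-designs with $d\ge2$ and $q\ge3$, scaled to lie on $\mathbb S$.*

Write $X=\{p_1,\dots,p_N\}$, with uniform measure $\mu_X$ and symmetry group $\Gamma$. We use three standard facts.

- **(X1)** $\mu_X$ is a $(q-1)$-design. Write $q-1=2e+\epsilon$ with $\epsilon\in\{0,1\}$. The inner products of distinct points are $e$ numbers $s_1,\dots,s_e\in(-d,d)$, together with $-d$ if $\epsilon=1$ (Delsarte et al., 1977).
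- **(X2)** Every $N$-point subset of $\mathbb S$ with inner products among these is isometric to $X$ (Cohn and Kumar, 2007, Appendix A).
- **(X3)** $\Gamma$ is transitive on $X$, and the stabilizer of $p_a$ fixes only the line $\mathbb Rp_a$.

To see the last assertion, consider first the four sporadic configurations in dimensions 22 to 24. Their stabilizers contain $U_4(3)$, $McL$, $U_6(2)$, and $Co_2$, whose smallest nontrivial representations have degree $d-1$ (Conway et al., 1985). Each remaining configuration is the orbit of a fundamental weight of a reflection group, so its stabilizer contains a maximal parabolic subgroup. By (X3), every matrix commuting with $\Gamma$ is scalar.

**Theorem 2 (Exact Classes).** *The constant $\tau_0$ in Theorem 1 can be chosen so that the following also holds. Suppose $(q,d,N)$ appears in Table 1 and $m$ is a sufficiently large multiple of $N$. Then $W^*$ is the output projection of a global minimizer of (1) if and only if its normalized rows are the points of an orthogonal image of $X$, each repeated exactly $m/N$ times. Given $W^*$, the optimal $H^*$ is unique, and $h^*_\pi$ depends only on the total masses that $\pi\circ y$ assigns to the $N$ classes.*

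*Proof.* Step 1 shows that the loss grows quadratically away from the proposed configuration, up to the remainder $R$. Step 2 uses integrality to fix the class sizes. Step 3 removes the remainder by symmetry. It suffices to treat an arbitrary sequence of minimizers.

**Step 1 (Quadratic growth).** By Lemma 8(a), the maximizers of (5) are the orthogonal images of $\mu_X$. We may therefore take $\mu^0=\mu_X$ in the preceding proof. After orthogonal changes of coordinates, $\tilde\mu\to\mu_X$, and also $\eta\to0$. Let $\mathcal V_a$ be the Voronoi cells of $X$, with ties broken arbitrarily, and set

$$D^2=\int\operatorname{dist}(x,X)^2d\tilde\mu+\sum_a\big(\tilde\mu(\mathcal V_a)-1/N\big)^2 .$$

After a further orthogonal change, Lemma 8(b) gives

$$\tilde\delta_q^{\,2}\le\delta_*^2-c_XD^2+C_X\Delta_{q-1}, \tag{15}$$

with constants depending only on $X$. By Lemma 8(c), the sum in $\mathcal E$ is $O(m^{1-q}(D^2+\eta))$.

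For $q\ge4$, use (11) with $\nu=\mu_X$ to get $\Xi_q=O(\eta+\sqrt\eta D)$. Since $\mathcal D\ge m\cdot m^{2-q}\Delta_{q-1}$, substituting (15) into (12) gives

$$c\,m^{2-q}(D^2+\eta)\le R(U)-R(U^0). \tag{16}$$

For $q=3$, we have $\|M_3\|^2=\tilde\delta_3^{\,2}+O(\eta)$, with a constant depending only on $d$. So (15) gives $\|M_3\|^2-\delta_*^2\le-c_XD^2+C_d\eta$. By (14), we can choose $\tau_0$ so that $C_d|c_3|\le c_*/4$. Also $\Xi_3=O(\omega+\sqrt\omega(D+\rho))$. Substitution into (13) again gives (16).

**Step 2 (The classes have equal sizes).** By (7) and (16), $D^2+\eta=O(m^{-3})$. A point with $|x|^2>2d$ would contribute at least $d^2/m$ to $\rho$, so $\tilde\mu=\mu$. Each $\mu(\mathcal V_a)-1/N$ is an integer multiple of $1/m$ of size $O(m^{-3/2})$, and hence vanishes. After relabeling the tokens, $\|U-U^0\|_F=D$.

**Step 3 (The classes collapse exactly).** The function $R$ is invariant under row permutations and orthogonal changes of coordinates. Its gradient at $U^0$ therefore has equal rows within each class. The row for class $a$ is fixed by the stabilizer of $p_a$. By (X3), the gradient is a multiple of $U^0$.

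By Lemma 4, the first two derivatives of $R$ are $O(m^{-q-1})$ on the segment from $U^0$ to $U$. Since $2\langle U^0,U-U^0\rangle=-\omega-D^2$,

$$|R(U)-R(U^0)|\le Cm^{-q-1}(\omega+D^2).$$

For large $m$, this is compatible with (16) only if $D=\eta=0$. Hence $U=U^0$, $W^\top W=I$, and $W=U^0$. The budget is exhausted, so the removed mean was zero.

A minimizer exists by compactness, and all matrices described in the theorem are equivalent under symmetries of (1). This proves the converse. Finally, equality in (3) forces each $h^*_\pi$ to be the unique maximizer in (2). That maximizer depends on $\pi$ only through $W^\top v_\pi$, and hence only through the class masses. ∎

The symmetry left in the Gram matrix is the wreath product $S_{m/N}\wr\Gamma$. Every row of Table 1 occurs for a simple target, as Lemma 1 shows.

**Corollary 1 (Uniform Targets).** *Let $k\ge1$ and let $y$ be uniform on $m/2^k$ tokens. Every sufficiently small $\tau$ is regular and has index $q=k+2$. For large $m$ divisible by $2^k$ and $N$, the optimal classes form:*

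- *a regular $(k+2)$-gon if $d=2$;*
- *a simplex if $k=1$, and a cross-polytope if $k=2$, in every width;*
- *an icosahedron if $(k,d)=(4,3)$;*
- *the $E_8$ root system if $(k,d)=(6,8)$;*
- *the Leech minimal vectors if $(k,d)=(10,24)$.*

## 3 Symmetry Breaking II: Negative Skewness

Negative skewness arises, for example, when each context allows a fixed fraction of the vocabulary strictly between one half and one. Let $J\in\mathbb R^{m\times d}$ have $I_d$ as its first $d$ rows and zeros elsewhere.

**Theorem 3 (Collapse without a Minority).** *Suppose Assumption 1 holds and $\kappa_3<0$. There are $\tau_1,C>0$, depending only on $d,B,\kappa_2,\kappa_3$, with the following property. If $\tau\le\tau_1$ and $m$ is sufficiently large, then every global minimizer of (1) satisfies, after relabeling and an orthogonal map,*

$$w^*_{d+1}=\dots=w^*_m,\qquad \big\|\sqrt{d/E_W}\,W^*-J\big\|_F\le C\tau^{1/4}.$$

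*Proof.* We first locate the minimizer, then show that merging its short rows lowers the loss. Constants in this proof do not depend on $\tau$.

The function $T$ and its first three derivatives are bounded on Frobenius balls, uniformly in $m$. This holds because the trilinear map $(A,A',A'')\mapsto\sum_ia_i\otimes a_i'\otimes a_i''$ has norm at most one. Also, Lemma 3 gives $\mathbb E|h|^2=t^2\hat\kappa_2(\|W\|_F^2+O(t))$. Thus every feasible centered competitor with squared norm at least $d/2$ has a matched $t\in[\tau/2,2\tau]$.

**Step 1 (Only $d$ rows are long).** Obtain $W^0$ by centering the columns of $J$ and orthonormalizing them. Then $\|W^0-J\|_F\to0$, so $T(W^0)\to d$. Equations (3) and (6) give $\omega=O(\tau^2)$ and $T(U)\ge d-O(\tau)$.

By (4), $W$ and $U$ lie within $O(\sqrt\tau)$ of $\hat U=UM_2^{-1/2}$. The rank-$d$ projection $P=\hat U\hat U^\top$ therefore satisfies

$$\sum_{i,j}P_{ij}^2(1-P_{ij})=d-T(\hat U)=O(\sqrt\tau).$$

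Off-diagonal entries of an orthogonal projection are at most $\frac12$ in absolute value. Hence

$$\sum_iP_{ii}(1-P_{ii})=\sum_{i\ne j}P_{ij}^2=O(\sqrt\tau).$$

Since $\operatorname{tr}P=d$, exactly $d$ diagonal entries exceed $\frac12$, and the others sum to $O(\sqrt\tau)$. After relabeling and an orthogonal map, $\|W-J\|_F\le\varepsilon:=C\tau^{1/4}$. By (4), restoring the mean changes $W$ by $O(\tau)$ in Frobenius norm.

**Step 2 (Merging the other rows improves the objective).** Let $\bar W$ be obtained by replacing the last $m-d$ rows of $W$ by their average. Put $\zeta=\|W-\bar W\|_F=O(\varepsilon)$ and

$$W'=\bar W(\bar W^\top\bar W)^{-1/2}(W^\top W)^{1/2}.$$

Then $W'^\top W'=W^\top W$. Because $\bar W^\top(W-\bar W)=0$, we also have $\|W'-\bar W\|_F=O(\zeta^2)$.

Take $t$ matched to $W'$. The matrices $W$ and $W'$ have the same $\Theta$. Set $U=W\Theta$, $\bar U=\bar W\Theta$, and $U'=W'\Theta$. All three lie in $\mathcal U_t$ and within $O(\varepsilon)$ of $J$. Lemma 4 gives

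$$G_t(U)=\frac{t\hat\kappa_2}2\|U\|_F^2+\frac{t^3|\hat\kappa_3|}6T(U)+R_2(U),$$

where the first two derivatives of $R_2$ are $O(t^4)$.

By permutation invariance, the gradients of $T$ and $R_2$ at $\bar U$ are orthogonal to $U-\bar U$. Thus $R_2(U')-R_2(U)=O(t^4\zeta^2)$. The Hessian form of $T$ at $J$ vanishes on directions supported in the last $m-d$ rows, so $T(U)-T(\bar U)=O(\varepsilon\zeta^2)$. Since $\nabla T(J)=6J$,

$$T(U')-T(\bar U)=3\big(\|U'\|_F^2-\|\bar U\|_F^2\big)+O(\varepsilon\zeta^2)=(3+O(\varepsilon))\zeta^2 .$$

Finally, $\|U'\|_F=\|U\|_F$, so $G_t(U')-G_t(U)\ge(ct^3-Ct^4)\zeta^2$. For small $\tau_1$, inequality (3) forces $\zeta=0$. ∎

## 4 Symmetry Breaking at Larger Budgets

Some restriction on $\tau$ is necessary in Theorem 2, because a large budget can favor a few long rows. A bound on the individual rows removes the restriction when $q\ge4$.

**Theorem 4 (Larger Budgets).** *Suppose Assumption 1 holds and $\tau\in(0,1)$.*

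*(a) Add to (1) the constraint $\max_i|w_i|^2\le LE_W/m$, for any fixed $L\ge1$. If $\tau$ is regular and $b_3>0$, the conclusions of Theorems 1 and 2 hold.*

*(b) Without this constraint, suppose $\kappa_3<\frac34\tau(3\tau-1)\kappa_2^2$. For large $m$, the normalized rows of a global minimizer cannot form a 2-design on $\mathbb S$.*

*Proof.* (a) The competitors satisfy the added constraint, so (3) remains valid. Centering at most doubles the largest row norm, and $\|\Theta\|_{\rm op}^2\le1/(1-t)$. Hence $mQ=O(1)$. For $q\ge4$, this was the only use of the bound on $\tau$.

(b) Consider a law with independent coordinates. The first takes two values and has mean zero, variance one, and third moment $s$. The others are uniform signs. For this law, $\rho$, $\|M_3\|^2$, and $|\int|x|^2x\,d\mu|^2$ all equal $s^2$.

Round its weights, center, and whiten to obtain $m$-point competitors, with matched $t\to\tau$. By Lemma 5, their values of $f_3-f_3(\mu_{\mathbb S})$ converge to

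$$\frac{s^2\tau^3}{6}\Big(\frac34\tau(3\tau-1)\kappa_2^2-\kappa_3\Big).$$

For a 2-design on $\mathbb S$, the same difference is at most $|c_3|(d^2-d)$. For a sufficiently large fixed $s$, this contradicts (3) and (7). ∎

Each $b_r$ decreases with $\tau$. In part (a) with $d=2$, increasing the budget therefore never increases the number of classes.

## 5 Conclusions

For diffuse exchangeable targets, the optimal narrow model creates token classes that are absent from the data. The shape of the target, which has no effect on the wide model's simplex, selects their geometry through the numbers $\kappa_r-\frac r2(\tau\kappa_2)^{r-1}$. Clusters among optimal embeddings therefore need not reflect clusters in the data.

The results have limits. We have not computed the thresholds on $\tau$ and $m$, and Assumption 1 excludes sharply peaked targets. The design is selected at order $m^{1-q}$ in the average loss, so we make no claim that training finds it, and we report no experiments. Solving (5) outside Table 1 and allowing $d$ to grow with $m$ remain open.

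## Appendix: Auxiliary Lemmas

**Lemma 1 (Signs of Cumulants).** *Some $\kappa_r$ with $r\ge3$ is nonpositive. If $y$ is uniform on $m/2^k$ tokens, the first such $r$ is $k+2$.*

*Proof.* The function $\log\mathbb Ee^{sV}$ is analytic along the real axis. If its Taylor coefficients were all nonnegative, Pringsheim's theorem would make its radius of convergence infinite. It would then be at least $\kappa_2s^2/2$ for every $s>0$, contradicting the upper bound $Bs$.

For $y$ uniform on $\alpha m$ tokens, $\kappa_r=\alpha^{-r}P_r(\alpha)$ for $r\ge2$. The Bernoulli cumulants $P_r$ satisfy $P_1=\alpha$ and $P_{r+1}=\alpha(1-\alpha)P_r'$. By Rolle's theorem, $P_r=\alpha\prod_{j=1}^{r-1}(1-a_j\alpha)$ with distinct $a_j\ge1$. Moreover, for $r\ge2$, exactly one root of $P_{r+1}$ lies strictly between zero and the first positive root $\alpha_r$ of $P_r$. The recursion gives

$$P_r=\alpha-(2^{r-1}-1)\alpha^2+(3^{r-1}-2^r+1)\alpha^3-\cdots .$$

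Therefore $\sum a_j=2^{r-1}-1$ and $\sum a_j^2=4^{r-1}-2\cdot3^{r-1}+2^r-1$. For $r\ge5$, this gives $\max a_j\ge\sum a_j^2/\sum a_j\ge2^{r-2}$. For $r=3$ and $r=4$, the maxima are $2$ and $3+\sqrt3$.

Hence $2^{1-r}<\alpha_r\le2^{2-r}$ for $r\ge2$. It follows that $2^{-k}\in[\alpha_{k+2},\alpha_{k+1})$, which gives the claimed signs. ∎

**Lemma 2 (Permutation Averages).** *For every $a\in\mathbb R^m$, we have $\mathbb Ee^{\langle a,v_\pi\rangle}\le e^{B^2|a|^2}$. For fixed $\ell$ and $m\ge\ell$,*

$$\mathbb E\,\xi^{\otimes\ell}=\sum_{\mathfrak p}\hat\kappa_{\mathfrak p}\bigotimes_{b\in\mathfrak p}m^{1-|b|/2}M_{|b|}, \tag{17}$$

*where $\mathfrak p$ ranges over the set partitions of the $\ell$ tensor positions. The coefficient $\hat\kappa_{\mathfrak p}$ depends only on $v$ and the block sizes, and converges to $\prod_b\kappa_{|b|}$.*

Partitions with singleton blocks contribute nothing, since $M_1=0$. We write $\hat\kappa_r$ for the coefficient of one block of size $r$, and $\hat\kappa_2^{(j)}$ for that of $j$ pairs.

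*Proof.* The coordinates of $v_\pi$ are negatively associated (Joag-Dev and Proschan, 1983). So when the entries of $a$ have one sign, the moment generating function is at most the product of the marginal ones. Split a general $a$ into its positive and negative parts, and apply Cauchy–Schwarz and Hoeffding's lemma.

The mean $\mathbb E\prod_j(v_\pi)_{i_j}$ depends only on the partition $\mathfrak s$ that records which indices are equal. Define the $\hat\kappa_{\mathfrak p}$ by Möbius inversion, so that this mean is the sum of $\hat\kappa_{\mathfrak p}$ over the refinements of $\mathfrak s$. Summing against $u_{i_1}\otimes\cdots\otimes u_{i_\ell}$ gives (17). The means converge to $\prod_{b\in\mathfrak s}\mathbb EV^{|b|}$, so the moment–cumulant formula identifies the limits. ∎

**Lemma 3 (Low-Order Estimate).** *Fix $\bar t<1$. Uniformly for $t\le\bar t$ and $U=U_t(W)$, equation (6) holds, and the maximizers in (2) satisfy*

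$$\mathbb E|h|^2=t^2\hat\kappa_2\operatorname{tr}(\Theta^2M_2)+O(t^4\sqrt Q).$$

*Proof.* For $z\perp\mathbf 1$, put $\alpha=\frac1m\sum_i(e^{z_i}-1-z_i)$. Then $0\le\alpha\le|z|^2e^{|z|}/(2m)$ and $\Lambda(z)=m\log(1+\alpha)$. Hence

$$\chi(z)=\frac16\sum_iz_i^3+\frac1{24}\|z\|_4^4+O\Big(\big(|z|\|z\|_4^4+|z|^4/m\big)e^{2|z|}\Big).$$

Up to a multiple of $\mathbf 1$, the gradient of $\chi$ is $(e^z-\mathbf 1-z-\alpha z)/(1+\alpha)$. This vector has norm at most $\|z\|_4^2e^{2|z|}$.

Take $z=tU\xi$, so that $\|z\|_4^4\le t^4Q|\xi|^4$. The function of $g$ in (2) is strongly concave with constant $t(1-t)/d$. Its gradient at $g=\xi$ is $O(t^3\sqrt Qe^{C|\xi|})$. Its maximizer is therefore $\xi+O(t^2\sqrt Qe^{C|\xi|})$, and its maximum exceeds its value at $\xi$ by $O(t^5Qe^{C|\xi|})$. Take expectations using Lemma 2. ∎

For $s\in[0,1]$, define

$$n_s(g)=s^{-2}\chi(sUg),\qquad \phi(s)=\max_g\big[\langle\xi,g\rangle-\tfrac12|g|^2-t\,n_s(g)\big],$$

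with $n_0=0$. Then $G_t(U)=t\,\mathbb E\phi(t)$. Let $\phi_a$ be the Taylor coefficients of $\phi$ at zero. The first two are $\phi_0=|\xi|^2/2$ and $\phi_1=-\frac t6\sum_i\langle u_i,\xi\rangle^3$.

**Lemma 4 (Uniform Remainder).** *Fix $k\ge1$ and $\bar t<1$. For $t\le\bar t$ and $U\in\mathcal U_t$, write*

$$G_t(U)=\sum_{a<k}t^{a+1}\mathbb E\phi_a+R_k(U),\qquad \gamma=\max\big(m^{-1/2},\max_i|u_i|\big).$$

*Then $R_k$ and its first two derivatives along centered directions of unit Frobenius norm are $O(t^{k+2}\gamma^k)$, uniformly in $m$, $t$, and $U$.*

*Proof.* With $z=Ug$, define

$$\beta=\sum_iz_i^2\int_0^1(1-\theta)e^{\theta sz_i}d\theta\ge0,\qquad \psi(x)=\int_0^1\frac{d\theta}{1+\theta x}.$$

Then $n_s(g)=\beta\,\psi(s^2\beta/m)-|z|^2/2$. All derivatives of $\psi$ are bounded on $[0,\infty)$.

Differentiate $\beta$ exactly $a$ times in $s$, a bounded number of times in $g$, and at most twice along a unit direction $\dot U$. Each resulting summand has at least $a+2$ factors $u_i$ or $\dot u_i$, at most two of which are $\dot u_i$. The sum over $i$ is thus $O(\gamma^ae^{C|g|})$. Each derivative falling on the explicit variable $s/\sqrt m$ also supplies a factor at most $\gamma$. The corresponding derivatives of $n_s$ therefore obey the same bound.

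The function maximized in $\phi$ has Hessian at most $-(1-t)I/d$, and its maximizer satisfies $|g|\le C|\xi|$. By implicit differentiation, $\partial_s^k\phi$ and its first two derivatives along $\dot U$ are finite sums of contractions of this inverse Hessian with partial derivatives of the maximized function. In each contraction the orders in $s$ sum to $k$, and a factor of positive order carries the coefficient $t$.

These derivatives of $\phi$ are consequently bounded by

$$Ct\gamma^k\exp\big(C|\xi|+C|\dot U^\top v_\pi|\big).$$

Apply Lemma 2 and Taylor's formula on $[0,t]$. ∎

Assign the tensor $M_j$ the *weight* $j-2$, and give a product the sum of the weights of its factors.

**Lemma 5 (Graded Expansion).** *Suppose $t\to\tau$ and $\int|x|^4d\mu=O(1)$. Then (7) holds with $R=R_{4q+4}$. The number, degrees, and coefficients of the $f_r$ are bounded independently of $m$. Each monomial of $f_r$ has weight at most $2(r-2)$. For $3\le r\le q$, the monomials with two factors of order at least $r$ sum to*

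$$e_r(M_2,M_r)=-\frac{t^r\hat\kappa_r}{r!}\|M_r\|^2+\frac{t^{2r-1}\hat\kappa_2^{(r-1)}}{2((r-1)!)^2}\,\mathbb E_{g\sim\mathcal N(0,M_2)}\big|M_r[g^{\otimes(r-1)}]\big|^2 .$$

*Moreover,*

$$f_3=e_3-\frac{t^4\hat\kappa_2^{(2)}}8\Big(\operatorname{Var}_\mu(x^\top M_2x)-2\operatorname{tr}M_2^4\Big).$$

*Proof.* The fourth-moment bound gives $\gamma=O(m^{-1/4})$, so Lemma 4 bounds the remainder. Let $C_j$ be the cumulant tensors of $\mu$. As formal series in $s$,

$$n_s(g)=\sum_{j\ge3}\Big(\frac s{\sqrt m}\Big)^{j-2}\frac{C_j[g^{\otimes j}]}{j!},\qquad
\phi=\frac{|\xi|^2}2-t\,n_s(\xi)+\frac{t^2}2|\nabla n_s(\xi)|^2+\cdots .$$

The second series comes from iterating $g=\xi-t\nabla n_s(g)$. Its omitted terms contain at least three cumulant tensors. Each $C_j$ equals $M_j$ plus products of moments having smaller weight of the same parity.

Apply (17) to $\phi_a$, and put $a'=\sum_{b\in\mathfrak p}(|b|-2)$. Each resulting term is $m^{-(a+a')/2}$ times a full contraction of moments. Its weight is at most $a+a'$ and has the same parity. A full contraction has an even number of indices, so $a+a'$ is even. The term $a=0$ gives $t\hat\kappa_2(d-\omega)/2$. Collect the terms with $a+a'=2(r-2)$ into $f_r$.

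Two factors of order at least $r$ use all the available weight. Such a monomial therefore consists of two copies of $M_r$ and copies of $M_2$, and each cumulant in it contributes its leading term. There are only two sources:

- the term linear in $C_r$, with the one-block partition in (17);
- the term quadratic in $C_r$, with pair partitions.

By Wick's formula, these give $e_r$. The only other contribution to $f_3$ is the term linear in $C_4$ with pair partitions. Its three pairings give the stated expression. ∎

**Lemma 6 (One Harmonic Degree per Order).** *Under the hypotheses of Lemma 5, equations (8)–(11) hold for $U=U_t(W)$, with*

$$c_r=\frac{t^r}{r!}\Big(\hat\kappa_r-\frac r2t^{r-1}\hat\kappa_2^{(r-1)}\Big),\qquad c_*=\frac{t^4(1-t)\hat\kappa_2^{(2)}}8 .$$

*Equation (8) is an equality when $\eta=0$. Also, $\|M_r(\tilde\mu)-M_r(\mu_{\mathbb S})\|=O(\sqrt{\Delta_r})$.*

*Proof.* **Truncation.** On $|x|^2>2d$ we have $|x|^4\le4(|x|^2-d)^2$, and all points satisfy $|x|=O(m^{1/4})$. Hence

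$$\|M_j-M_j(\tilde\mu)\|=O\big(\rho\,m^{(j-4)_+/4}\big).$$

In a monomial of weight at most $2(r-2)$, the numbers $(j-4)_+$ sum to at most $2r-6$. Since $\rho$ is bounded, (10) follows.

**Harmonic components.** Decompose polynomials of bounded degree into the spaces spanned by $|x|^{2a}Y(x)$, where $Y$ is a homogeneous harmonic of degree $j$. These are distinct isotypic components for the orthogonal group. Let $\nu_j$ be the restriction of $\tilde\mu-\mu_{\mathbb S}$ to the $j$th component.

Expand the radial factors about $|x|^2=d$, and use (4), centering, and $\int(|x|^2-d)d\tilde\mu=O(\eta)$. This gives

$$|\nu_0|=O(\eta),\qquad |\nu_1|+|\nu_2|=O(\sqrt\eta),\qquad |\nu_j|=O(\tilde\delta_j+\sqrt\eta). \tag{18}$$

When $\eta\le1$, the constants depend only on $d$ and the degree bound. The last claim of the lemma follows.

By Schur's lemma, an invariant linear form sees only $\nu_0$, and an invariant bilinear form pairs only equal harmonic degrees. Consequently:

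(∗) An invariant quadratic form in the moments that involves only harmonic degrees below $r$ changes by $O(\Delta_{r-1})$ between $\mu_{\mathbb S}$ and $\tilde\mu$.

**Proof of (9).** Each monomial of $f_r-e_r$ has at most one factor of order at least $r$. Expand this polynomial about $\mu_{\mathbb S}$. The linear terms are $O(\eta)$. Terms with at least two moment differences of order below $r$ are $O(\Delta_{r-1})$. The remaining terms are invariant and bilinear, with one difference of order below $r$. They involve only $\nu_0,\dots,\nu_{r-1}$, and so are also $O(\Delta_{r-1})$.

Next, expand

$$e_r(M_2,M_r)=e_r(I,M_r)+\langle M_2-I,S_r(M_r)\rangle+O(\|M_2-I\|^2),$$

where $S_r$ is an equivariant quadratic map into symmetric matrices. Let $\Xi_r$ be the middle term evaluated at $\tilde\mu$.

For a traceless symmetric tensor $A$ of order $r$ and a standard Gaussian $g$, Wick's formula gives $\mathbb E|A[g^{\otimes(r-1)}]|^2=(r-1)!\|A\|^2$. Thus $e_r(I,M_r)$ is $-c_r\delta_r^2$ plus a form covered by (∗). This proves (9).

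**Proof of (8).** Put $\rho'=\operatorname{Var}_\mu(x^\top M_2x)$. By (4) and the fourth-moment bound,

$$\rho'=\rho+O(\omega+\sqrt{\omega\rho}),\qquad \operatorname{tr}M_2^4=d+O(\omega).$$

If $A_1,\dots,A_d$ are the matrix slices of $M_3$, the Gaussian expectation in $e_3$ equals

$$\Big|\int(x^\top M_2x)\,x\,d\mu\Big|^2+2\sum_j\operatorname{tr}(A_jM_2A_jM_2).$$

The first term is at most $\|M_2\|_{\rm op}\rho'$, by centering and Cauchy–Schwarz. The second is

$$2\|M_3\|^2+4\Big\langle M_2-I,\sum_jA_j^2\Big\rangle+O(\omega).$$

This proves (8) and its equality case, with $\Xi_3=\langle M_2-I,S_3(M_3)\rangle$ and $S_3=\frac12t^5\hat\kappa_2^{(2)}\sum_jA_j^2$.

**Proof of (11).** Equivariance makes $S_r(M_r(\nu))$ scalar. Its pairing with $M_2-I$ is a multiple of the trace of $M_2-I$, which is $-\omega$ for $\mu$ and $O(\eta)$ for $\tilde\mu$. Subtract this scalar matrix and use the Lipschitz bound for $S_r$ on bounded sets. ∎

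**Lemma 7 (Equal-Weight Approximation).** *Every finitely supported weighted $(q-1)$-design is a weak limit, as $m\to\infty$, of $(q-1)$-designs uniform on multisets of $m$ points.*

*Proof.* Equal-weight spherical designs of fixed strength exist in every sufficiently large size (Seymour and Zaslavsky, 1984). Let $\Phi$ list a basis of the spherical harmonics of degrees $1,\dots,q-1$. A multiset is a design exactly when its values of $\Phi$ sum to zero.

The ranges of the differentials $d\Phi_x$ span the target space, because no nonzero combination of these harmonics is constant. Choose finitely many points whose ranges span, and place each in a rotated design. The union is a design at which the map $(x_i)\mapsto\sum_i\Phi(x_i)$ is a submersion. The image of this map contains a ball about zero.

Repeat this construction and add a design of any large size. It follows that any prescribed bounded set is covered by sums of exactly $n$ values of $\Phi$, for all $n\ge n_0$.

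Now take $\lfloor(m-n_0)\lambda\rfloor$ copies of each atom of weight $\lambda$. The resulting sum of $\Phi$ is bounded independently of $m$ and $n_0$. At least $n_0$, and boundedly many, points remain. Choose them to cancel this sum. ∎

**Lemma 8 (Rigidity of Tight Designs).** *Let $X$ be in Table 1.*

*(a) The maximizers of (5) are exactly the orthogonal images of $\mu_X$.*

*(b) If $\tilde\mu\to\mu_X$ and $\eta\to0$, then (15) holds for large $m$ after an orthogonal map.*

*(c) Each fixed moment of $\tilde\mu$ differs from that of $\mu_X$ by $O(D)$. For an invariant moment polynomial $f$ of bounded order, degree, and coefficients, $f(\tilde\mu)-f(\mu_X)=O(D^2+\eta)$.*

*Proof.* Let $Z$ be the set of all inner products in $X$, including $d$, and put

$$\ell(s)=\prod_{z\in Z\setminus\{d\}}\frac{s-z}{d-z}.$$

This polynomial has degree below $q$. So $\int\ell(\langle x,x'\rangle)d\nu(x')$ has the same value for every $x\in\mathbb S$ and every weighted $(q-1)$-design $\nu$. Taking $x\in X$ and $\nu=\mu_X$ shows that the value is $1/N$. Hence:

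(†) If all inner products of $x\in\mathbb S$ with the support of $\nu$ lie in $Z$, then $\nu(\{x\})=1/N$.

In the notation of (X1), consider the nonnegative kernel

$$K(x,x')=|x-x'|^2\,|x+x'|^{2\epsilon}\prod_{j=1}^e(\langle x,x'\rangle-s_j)^2 .$$

It vanishes on $X\times X$. It equals $-2^{1+\epsilon}\langle x,x'\rangle^q$ plus lower powers of $\langle x,x'\rangle$ with radial coefficients. By (∗), applied to $\tilde\mu$ and to $\mu_X$,

$$I_K:=\iint K\,d\tilde\mu\,d\tilde\mu=2^{1+\epsilon}\big(\delta_q(\mu_X)^2-\tilde\delta_q^{\,2}\big)+O(\Delta_{q-1}). \tag{19}$$

(a) For a weighted $(q-1)$-design, this identity holds without error. Thus $\mu_X$ is a maximizer, and $K$ vanishes on pairs from the support of any other maximizer. By (†), that maximizer is uniform on $N$ points. Now apply (X2).

(b) On the ball $|x|^2,|x'|^2\le2d$,

$$\operatorname{dist}(\langle x,x'\rangle,Z)^2\le C\big(K(x,x')+(|x|^2-d)^2+(|x'|^2-d)^2\big).$$

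Indeed, at each zero of the right side, exactly one factor of $K$ vanishes. Nearby, that factor and the radial terms control the left side. Compactness handles the remaining points.

Put $A=I_K+\rho$. Choose small fixed balls about the $p_a$. Each eventually has $\tilde\mu$-mass at least $1/(2N)$. Sample $z_a$ independently from $\tilde\mu$ conditioned on these balls. By averaging, some choice satisfies

$$\sum_a\Big[(|z_a|^2-d)^2+\int\operatorname{dist}(\langle z_a,x\rangle,Z)^2d\tilde\mu\Big]+\sum_{a\ne b}\operatorname{dist}(\langle z_a,z_b\rangle,Z)^2=O(A).$$

Because the balls are small, the element of $Z$ nearest to $\langle z_a,z_b\rangle$ is $\langle p_a,p_b\rangle$. The two Gram matrices therefore differ by $O(\sqrt A)$. Apply Gram–Schmidt to a basis chosen from $X$ and to the corresponding $z_a$. This gives an orthogonal map after which $z_a=p_a+O(\sqrt A)$ for every $a$. Consequently,

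$$\int\Big[(|x|^2-d)^2+\sum_a\operatorname{dist}(\langle p_a,x\rangle,Z)^2\Big]d\tilde\mu=O(A).$$

By (†), the integrand vanishes only on $X$. It grows quadratically near $X$, since $X$ spans $\mathbb R^d$. Thus $\int\operatorname{dist}(x,X)^2d\tilde\mu=O(A)$.

It follows that $\int\ell(\langle p_a,x\rangle)d\tilde\mu=\tilde\mu(\mathcal V_a)+O(\sqrt A)$. By (18), this integral also equals $1/N+O(\sqrt{\Delta_{q-1}})$. Hence $D^2=O(I_K+\Delta_{q-1})$, and (19) gives (15).

(c) The moment bound follows from the definition of $D$ and the Lipschitz continuity of polynomials on a ball. Therefore

$$f(\tilde\mu)-f(\mu_X)=\int P\,d(\tilde\mu-\mu_X)+O(D^2),$$

where the first variation $P$ is a $\Gamma$-invariant polynomial. By (X3), $P$ has one value $P_0$ on $X$, and $\nabla P(p_a)=2\lambda p_a$ for a common $\lambda$. Thus

$$P(x)=P_0+\lambda(|x|^2-d)+O(\operatorname{dist}(x,X)^2).$$

Integrating gives the claim. ∎
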